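# Provable Regret with $q$ Gradients per Round and the Gaussian Distortion–Rate Function

Claude

*Autonomous unpublished manuscript*

## Abstract

One subgradient per round is enough to obtain logarithmic regret on strongly convex losses, but not to prove that this has happened. We study *provable regret*, the largest regret compatible with convexity and the learner's observations, when $q$ subgradients are observed per round. Assume that the domain in $\mathbb R^d$ has diameter at most one, subgradients have norm at most one, and the losses are $\alpha$-strongly convex with $\alpha\le1/2$. Put $\kappa=1-q^{-2/d}$. On the worst domain, minimax provable regret is $(\alpha\kappa)^{-1}\log(1+\alpha\kappa\sqrt T)$, up to universal factors and an additive $O(d\log 2d)$. It is asymptotic to $\log T/(2\alpha\kappa)$ when $\log\log T=o(\log q)$ and $\min\{d,\log q\}\log(d/\alpha)=o(\log T)$.

If the reported bound may fail with probability $1/50$, two subgradients per round give an expected bound of $O((\log T+d\log\log T)/\alpha+d\log2d)$. The first term is necessary once $\log T$ exceeds a constant times $\log^2(qd/\alpha)$. Our constructions are not computationally efficient.

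**Declaration of generative AI use.** This manuscript was written by Claude, an AI model.

## 1. Introduction

The single-leader algorithm of Asgari [1] sees one subgradient per round and has guarantees stated through observed gradient norms. The learner can therefore evaluate its own convex bound. It cannot evaluate its logarithmic bound, which contains a curvature parameter that is never revealed. We ask how far this guarantee can be improved toward one that the observations establish by themselves.

With one gradient per round, the losses could always have been linear, and no bound below order $\sqrt T$ is provable in the worst case. With full information, the learner knows its regret. We describe the trade-off between these extremes. Under the normalization in the abstract, the results are the following.

1. **Queries against dimension.** With $q$ gradients per round, provable regret behaves like ordinary regret at the reduced curvature
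$$\alpha\,(1-q^{-2/d}).$$
Theorem 1 proves this up to universal factors and an additive $O(d\log2d)$. For large $T$, a second gradient lowers the rate from $\sqrt T$ to $d\log T/\alpha$. Removing the dimension from the coefficient of $\log T$ takes exponentially many gradients per round.

2. **The leading constant.** If $q$ exceeds a suitable power of $\log T$, any learner can be audited at nearly this curvature, up to an additive term and without changing its predictions. In the asymptotic regime stated in the abstract, Theorem 2 identifies the optimal coefficient of $\log T$ exactly.

3. **Certificates that may err.** Allowing a small failure probability changes the answer. With two gradients per round, Theorem 3 replaces $d\log T/\alpha$ by $(\log T+d\log\log T)/\alpha$, plus a term independent of $T$. It also shows that the iterated logarithm is necessary for long horizons.

Both directions treat the queries as a codebook for the comparator. On a quadratic, the error of the best observed tangent plane is proportional to the squared distance to the nearest query. An adversary can keep the comparator nearly Gaussian, and then $q$ points leave at least a fraction $q^{-2/d}$ of its variance unexplained. Conversely, we keep weights on the comparators for which too little curvature has been proved, quantize their directions, and query toward the centroid of each cell. Centroids make the argument work without smoothness.

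These results concern information. Our algorithms use nets of exponential size and a known gradient bound.

Sections 3–5 give the model, the construction, and the guarantees, which Section 6 proves. Section 7 treats certificates that may err, and Section 8 lists the remaining gaps.

## 2. Related work

**Table 1.** Worst-case bounds on strongly convex losses, for fixed curvature and sufficiently large $T$. The last column gives what the feedback establishes when only convexity is trusted.

| Method | Gradients per round | Established bound |
|---|---|---|
| Single leader [1] and single base learner [2], both with true regret $O(\log T)$ | $1$ | order $\sqrt T$ |
| Theorem 1, with certainty | $q\ge2$ | $\Theta((1+d/\log q)\log T)$ |
| Theorem 3, with probability $0.98$ | $2$ | $O(\log T+d\log 2d)$ in expectation |

### 2.1 Adaptation to curvature

The classical regret rates are $\sqrt T$ for convex losses and $\log T/(2\alpha)$ for strongly convex losses [3, 4, 5]. MetaGrad [6] and Maler [7] adapt to curvature through ensembles. Asgari [1] uses one quadratic leader, and Yang et al. [2] cover exp-concave losses as well with a single base learner. In these analyses, an assumed curvature term is subtracted from the linearized regret. We determine how much of that term can be observed.

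### 2.2 Accuracy certificates

Certificates assembled from tangent planes are standard for a single convex objective [8, 9], and statistical versions exist for stochastic approximation [10]. In our problem the loss changes every round, so each function is seen at only $q$ points. The gap between adapting and knowing that one has adapted is familiar from nonparametric confidence intervals [11]. Requiring validity on a large class and good performance on a smaller one is also the format of testable learning [12]. We know of no published analysis of provable regret as a function of $q$.

### 2.3 Borrowed techniques

The Gaussian distortion–rate function is due to Shannon [13]. Quantization by random spherical caps goes back to Wyner [14] and Sakrison [15]. Chaining subgradients to bound function values is Rockafellar's construction [16].

Our weights are those of sleeping experts [17], with importance sampling as in [18]. The local learner is a parameter-free potential method in the spirit of [19], and recentering such a learner to exploit curvature appears in [20]. The hard losses resemble those of the quadratic game [5]. Hiding a random direction from many queries is an idea from parallel optimization [21].

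## 3. Problem formulation

Let $K\subset\mathbb R^d$ be compact and convex, with $0\in K$ and diameter at most one. A *loss* is a convex function $f$ on $K$ together with a measurable choice of subgradients satisfying $\|\nabla f\|\le1$. It is $\alpha$-strongly convex if
$$f(u)\ge f(x)+\langle\nabla f(x),u-x\rangle+\tfrac\alpha2\|u-x\|^2\qquad(x,u\in K).$$
Throughout, $0<\alpha\le1/2$ and $T\ge16$.

The losses $f_1,\dots,f_T$ are fixed in advance. On round $t$, the learner plays $x_t\in K$ and receives $g_t=\nabla f_t(x_t)$. It may then query $\nabla f_t$ adaptively at $q-1$ further points of $K$, at no cost. We count $x_t$ as a query. Write
$$\mathcal L_T(u)=\sum_t\langle g_t,x_t-u\rangle,\qquad \Delta_t(u)=f_t(u)-f_t(x_t)-\langle g_t,u-x_t\rangle .$$
The regret against $u$ is
$$\mathcal R_T(u)=\sum_t[f_t(x_t)-f_t(u)]=\mathcal L_T(u)-\sum_t\Delta_t(u).\tag{1}$$
The gap $\Delta_t$ is convex, nonnegative, $2$-Lipschitz, and zero at $x_t$. In particular, it is nondecreasing along rays from $x_t$.

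A sequence of losses $(\tilde f_t)$ is *consistent* if it gives the observed answer to every query. It need not be strongly convex. Denote its gaps and regret by $\tilde\Delta_t$ and $\tilde{\mathcal R}_T$. Provable regret and its minimax value are
$$\mathcal P_T=\sup_{(\tilde f_t)\text{ consistent}}\ \max_{u\in K}\tilde{\mathcal R}_T(u),\qquad
\mathcal V=\sup_K\ \inf_{\text{learner}}\ \sup_{(f_t)}\ \mathbb E\,\mathcal P_T .\tag{2}$$
Here learners may randomize, and $(f_t)$ ranges over $\alpha$-strongly convex sequences.

For $q=1$, we have $\mathcal P_T=\max_u\mathcal L_T(u)$. If queries also return values, $\mathcal P_T$ is the regret against the cutting-plane model, which replaces each loss by the maximum of its observed tangent planes.

Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive universal constants, and a subscript indicates dependence on that parameter alone. For $\tau\le1$, every $\tau$-net is taken inside $K$ with at most $(3/\tau)^d$ points.

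## 4. A quantizing auditor

Let $\sigma_m\in[0,1]$ be the largest number with the following property. For every finitely supported random unit vector $\Theta$ in $\mathbb R^d$, there are disjoint events $A_1,\dots,A_m$, determined by $\Theta$, such that
$$\sum_{i=1}^m\mathbb P(A_i)\,\|\mathbb E[\Theta\mid A_i]\|^2\ge\sigma_m.\tag{3}$$
Empty events contribute zero.

### 4.1 Auditing one distance

An audit has a finite set $U\subset K$, a radius $r\le1$, integers $m,k\ge1$, and a tolerance $\varepsilon\le1/2$. Its target and learning rate are
$$b=(1-\varepsilon)\frac{k}{k+1}\,\frac{\alpha\sigma_mr^2}{2},\qquad\lambda=\frac{\varepsilon}{2r}.$$
Each play $x_t$ determines an *active set* $U_t\subseteq\{u\in U:\|u-x_t\|\ge r\}$. Let $n(u)$ count the rounds on which $u$ is active.

Start with weights $w(u)=1$. On each round with $U_t\ne\emptyset$, do the following.

1. Normalize the weights on $U_t$ to a distribution. Choose cells $A_1,\dots,A_m$ satisfying (3) for $\Theta(u)=(u-x_t)/\|u-x_t\|$.

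2. For each nonempty cell $A$, put $v=r\,\mathbb E[\Theta\mid A]$. Use $k$ queries to obtain
$$h_i=\nabla f_t\Big(x_t+\frac{i}{k+1}v\Big)-g_t\qquad(1\le i\le k).$$

3. Give each $u\in A$ the credit
$$\boxed{\gamma_t(u)=\Big[\frac1{k+1}\sum_{i=1}^k\langle h_i,v\rangle+\langle h_k,r\Theta(u)-v\rangle\Big]_+.}\tag{4}$$

4. Multiply the weight of each active $u$ by $\exp(\lambda(b-\gamma_t(u)))$.

All other credits are zero. The queries lie in $K$, because $x_t+v$ is an average of points on segments $[x_t,u]$. The audit uses at most $mk$ extra queries per round.

### 4.2 A local learner

Given a center $z\in K$, a radius $\rho>0$, and a horizon $N$, put
$$\Phi(\zeta)=\cosh\frac{\|\zeta\|}{\sqrt N},\qquad \psi(\theta)=\max_{u\in K}\langle\theta,u-z\rangle,$$
$$a_t=\rho\sqrt N\,(1+2/N)^{N-t},\qquad\theta_t=-\sum_{i\le t}g_i .$$
The local learner plays
$$x_t=z+a_t\nabla\Phi(\zeta_t),\qquad\zeta_t\in\arg\min_\zeta\{a_{t-1}\Phi(\zeta)+\psi(\theta_{t-1}-\zeta)\}.\tag{5}$$

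### 4.3 Epochs

Use epochs of lengths $N=1,2,4,\dots$. Each runs a fresh local learner with a pair $(z,\rho)$ supplied by the preceding epoch. The first uses $(0,1)$.

For $q\ge2$, an epoch of length $N$ sets
$$m=q-1,\qquad\nu=\alpha\sigma_m,\qquad\rho=\frac{2^{12}}{\nu\sqrt N}.$$
It is *audited* if $\rho\le1$ and $d\log3N\le\sqrt N$. For $q=1$, no epoch is audited. An unaudited epoch supplies $(0,1)$.

In an audited epoch, let $U$ be a $1/N$-net. For each $j\ge0$ with $r_j=4^j\rho\le1$, reserve a separate block $I_j$ of $N/2^{j+1}$ rounds. These sizes are integers because $4^j\le\sqrt N$ and $N\ge2^{24}$.

On $I_j$, run a fresh audit with $r=r_j$, $k=1$, and $\varepsilon=1/2$. All points of $U$ at distance at least $r_j$ from the play are active. The target is $b_j=\nu r_j^2/8$, and we write $n_j(u)$ for the counts. The epoch supplies $\rho$ together with
$$z\in\arg\min_{u\in U}\Gamma(u),\qquad\Gamma(u)=\sum_j\frac{b_j}2\Big(n_j(u)-\frac{|I_j|}8\Big)_+ .\tag{6}$$
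The predictions thus depend only on the gradients $g_t$. The extra queries serve only as evidence.

## 5. Regret guarantees

Define
$$\kappa=\kappa(q)=1-q^{-2/d},\qquad\mathcal M(\nu)=\frac{\log(1+\nu\sqrt T)}{\nu},\qquad\mathcal M(0)=\sqrt T .$$
We will use the elementary comparison
$$\kappa\le\bar\kappa:=\min\{1,\,2\log(q)/d\}\le2\kappa.\tag{7}$$

**Theorem 1 (Minimax provable regret).** In the model of Section 3, for all $d,q\ge1$,
$$\boxed{c\,\mathcal M(\alpha\kappa)\le\mathcal V\le C\min\big\{\sqrt T,\ \mathcal M(\alpha\kappa)+d\log2d\big\}.}\tag{8}$$
The deterministic learner of Section 4.3, given $\alpha$ but not $T$, attains the upper bound on every $K$ and at every time up to $T$. The lower bound holds for quadratic losses on a ball, even if queries also return values.

**Theorem 2 (The provable fraction of curvature).** Work in the same model.

(a) Let $\varepsilon\in(0,1)$ and $q\ge(\log T)^{C_\varepsilon}$. There is a deterministic rule for the extra queries, given $\alpha,T,\varepsilon$, such that for any predictions and any $\alpha$-strongly convex losses,
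$$\boxed{\mathcal P_T\le\max_{u\in K}\Big\{\mathcal L_T(u)-(1-\varepsilon)\frac{\alpha\kappa}2\sum_t\|x_t-u\|^2\Big\}+C_\varepsilon\, d\log\frac d\alpha.}\tag{9}$$

(b) Along any sequence of parameters with $\log\log T=o(\log q)$ and $\min\{d,\log q\}\log(d/\alpha)=o(\log T)$,
$$\boxed{\mathcal V=(1+o(1))\,\frac{\log T}{2\alpha\,(1-q^{-2/d})}.}\tag{10}$$
This also holds if queries return values.

### 5.1 Original coordinates and interpretation

For diameter bound $D$, gradient bound $G$, and curvature $\mu\le G/(2D)$, set $\alpha=\mu D/G$ and multiply regret by $GD$. The leading term of (10) becomes
$$\frac{G^2\log T}{2\mu\,(1-q^{-2/d})}.$$
For fixed $\alpha$ and $d\to\infty$, two examples satisfy the conditions.

- If $q\approx e^{Rd}$ and $\log T\approx d^2$, the usual regret is divided by $1-e^{-2R}$. Here $e^{-2R}$ is the distortion of a unit Gaussian source at rate $R$.
- If $q=d$ and $\log T\approx\log^3d$, the usual regret is multiplied by $d/(2\log d)$.

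Part (a) applies to the unmodified algorithm of [1]. For gradients of norm at most one, Theorem 1 of that paper gives, for every $a>0$ and $u\in K$,
$$\mathcal L_T(u)\le1+4a+\frac{\log T+O(1)}a+a\sum_t\|x_t-u\|^2 .$$
Taking $a=(1-\varepsilon)\alpha\kappa/2$ shows that, once audited, it is within a factor $4+o(1)$ of optimal in the regime of (10).

## 6. Proof of the main theorems

### 6.1 Quantizing an arbitrary distribution of directions

**Lemma 1.** For all $m,d$, we have $\sigma_m\ge c\,\kappa(2m)$. If $m\ge C_\varepsilon$, then $\sigma_m\ge(1-\varepsilon)\kappa(2m)$ for every $d$.

*Proof.* Fix $\tau\in(0,1)$ and define $s>0$ by $1-s^2=(2m)^{-2(1-\tau)/d}$. Concavity of $1-e^{-x}$ gives $s^2\ge(1-\tau)\kappa(2m)$.

Let $\omega$ be the probability that a uniform unit vector has first coordinate at least $s$. Represent this vector as a normalized standard Gaussian $(G_1,G')$. The event is then $G_1\ge\sqrt a\,\|G'\|$, where $a=s^2/(1-s^2)$. For $x\ge0$, we have $\mathbb P(G_1\ge x)\ge c_\tau e^{-(1+\tau)x^2/2}$. Integrating over $G'$ and applying Bernoulli's inequality gives
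$$\omega\ge c_\tau(1+(1+\tau)a)^{-(d-1)/2}\ge c_\tau(1+a)^{-(1+\tau)d/2}=c_\tau(2m)^{\tau^2-1}.$$

Draw $m$ independent uniform unit vectors $e_i$. Let $A_i$ be the event that $i$ is the first index with $\langle e_i,\Theta\rangle\ge s$. Each nonempty cell has conditional mean of norm at least $s$. The expected mass covered is at least $1-e^{-m\omega}$, so some choice of the $e_i$ covers that much. Therefore
$$\sigma_m\ge(1-\tau)\big(1-e^{-c_\tau m^{\tau^2}/2}\big)\kappa(2m).$$
Take $\tau=1/2$ for the first claim and $\tau=\varepsilon/2$ for the second. ∎

### 6.2 The audit potential

**Lemma 2.** For every consistent sequence, $0\le\gamma_t(u)\le\min\{2r,\tilde\Delta_t(u)\}$. If the true losses are $\alpha$-strongly convex, then
$$\sum_t\gamma_t(u)\ge b\,n(u)-\frac{2r}{\varepsilon}\log|U|\qquad(u\in U).\tag{11}$$

*Proof.* Fix a cell $A$ and $u\in A$. Put $y_i=x_t+iv/(k+1)$ and $u'=x_t+r\Theta(u)$. The vector $h_i$ is a subgradient of $\tilde\Delta_t$ at $y_i$. Start from $\tilde\Delta_t(y_1)\ge0$ and chain the subgradient inequalities along $y_1,\dots,y_k,u'$. This shows that the bracket in (4) is at most $\tilde\Delta_t(u')$. The latter is nonnegative and at most $\min\{2r,\tilde\Delta_t(u)\}$.

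The last term in the bracket has mean zero on $A$. Strong convexity gives $\langle h_i,v\rangle\ge\alpha\|v\|^2\,i/(k+1)$. Hence
$$\mathbb E[\gamma_t\mid A]\ge\frac k{k+1}\,\frac\alpha2\|v\|^2 .$$
By (3), the mean over the active set satisfies $(1-\varepsilon)\mathbb E\gamma_t\ge b$. Since $0\le\lambda\gamma_t\le\varepsilon$,
$$\mathbb E\,e^{\lambda(b-\gamma_t)}\le e^{\lambda b}\big(1-(1-\varepsilon)\lambda\,\mathbb E\gamma_t\big)\le1.\tag{12}$$
The total weight therefore never exceeds $|U|$. Taking the logarithm of a single weight gives (11). ∎

### 6.3 The upper bound in Theorem 1

**Lemma 3.** The predictions (5) lie in $K$. For all $n\le N$ and $u\in K$,
$$\sum_{t\le n}\langle g_t,x_t-u\rangle\le\rho\sqrt N\,\Big(8+\big(\|u-z\|/\rho\big)^{3/2}\Big).\tag{13}$$

*Proof.* The minimizer exists because $\psi\ge0$ and $\Phi$ is coercive. Optimality makes $a_{t-1}\nabla\Phi(\zeta_t)$ a subgradient of $\psi$, so it lies in $K-z$. Since $a_t\le a_{t-1}$ and $0\in K-z$, we get $x_t\in K$.

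The Hessian of $\Phi$ has norm at most $\Phi/N$, and $\Phi$ changes by at most a factor $e$ over a unit distance. Thus, for $\|g\|\le1$,
$$\Phi(\zeta-g)\le(1+2/N)\Phi(\zeta)-\langle\nabla\Phi(\zeta),g\rangle .$$
Let $\Psi_t=\min_\zeta\{a_t\Phi(\zeta)+\psi(\theta_t-\zeta)\}$. Substituting $\zeta=\zeta_t-g_t$ gives
$$\Psi_t\le\Psi_{t-1}-\langle g_t,x_t-z\rangle .$$
Also $\Psi_0\le a_0\le8\rho\sqrt N$. In the other direction, $\psi(\theta)\ge\langle\theta,u-z\rangle$ gives
$$\Psi_n\ge\langle\theta_n,u-z\rangle-\rho\sqrt N\,\sup_{x\ge0}\{x\|u-z\|/\rho-\cosh x\}.$$
Since $\cosh x\ge x^3/4$, the supremum is at most $(\|u-z\|/\rho)^{3/2}$. Combining these bounds proves (13). ∎

Fix a consistent sequence. For a completed epoch of length $N$, define
$$F_N(u)=\sum_{t\in\text{next epoch}}\langle g_t,x_t-u\rangle-\sum_{t\in\text{this epoch}}\tilde\Delta_t(u),$$
where the next epoch may be incomplete. By (1),
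$$\tilde{\mathcal R}_T(u)\le1+\sum_NF_N(u).\tag{14}$$
For an unaudited epoch, Lemma 3 gives $F_N\le13\sqrt N$.

Now consider an audited epoch. Its parameters satisfy
$$b_j|I_j|=256\cdot8^j\rho\sqrt N\ge256\,r_j\sqrt N.\tag{15}$$
The error term in (11) is at most $4r_j\sqrt N$. Since the gaps are nonnegative, Lemma 2 implies
$$\sum_{t\in I_j}\tilde\Delta_t(u)\ge\frac{b_j}2\Big(n_j(u)-\frac{|I_j|}8\Big)_+\qquad\text{for all $j$ and all $u\in U$}.\tag{16}$$
We claim that (16) alone implies
$$F_N(u)\le20\rho\sqrt N\qquad(u\in K).\tag{17}$$

First let $u\in U$ with $\|u-z\|\ge2\rho$. Choose $j$ so that $2r_j\le\|u-z\|<8r_j$. Every play is at distance at least $r_j$ from $u$ or from $z$. One of the two points therefore has $n_j\ge|I_j|/2$. Since $z$ minimizes $\Gamma$, in either case
$$\Gamma(u)\ge\tfrac3{16}b_j|I_j|=48\cdot8^j\rho\sqrt N .$$
With horizon $2N$, the distance term in (13) is at most $32\cdot8^j\rho\sqrt N$. By (16), the gaps cancel it, and $F_N(u)\le8\rho\sqrt{2N}$.

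If $\|u-z\|<2\rho$, then (13) gives $F_N(u)\le16\rho\sqrt N$ directly. Finally, $F_N$ is $4N$-Lipschitz, so passing from $U$ to $K$ costs at most $4\le4\rho\sqrt N$. This proves (17).

Epochs with $d\log3N>\sqrt N$ have $\sqrt N\le Cd\log2d$, and together contribute at most $Cd\log2d$. By Lemma 1, every other epoch contributes at most $C\min\{\sqrt N,1/(\alpha\kappa)\}$. These minima sum over powers of two $N\le T$ to at most $C\mathcal M(\alpha\kappa)$. Every epoch also contributes at most $20\sqrt N$, which gives the bound $C\sqrt T$. The same argument applies at every earlier time. This proves the upper bound in (8).

### 6.4 Auditing all distances at once

We prove Theorem 2(a) with $1-O(\varepsilon)$ in place of $1-\varepsilon$, for small $\varepsilon$. Rescaling $\varepsilon$ then gives the statement. Put
$$k=\lceil1/\varepsilon\rceil,\qquad\beta=1+\varepsilon^2,\qquad m=\lceil q^{1-\varepsilon}\rceil,\qquad\nu=\alpha\sigma_m.$$
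Lemma 1 and concavity give $\nu\ge(1-\varepsilon)^2\alpha\kappa$.

Let $r_j=\beta^{-j}$ for $0\le j\le J$, where $J$ is the first index with $r_J\le\beta^{-k}/T$. Run one audit per radius on every round. Audit $j$ uses a net of precision $\tau_j=\varepsilon^2\nu r_j^2/2$. Its active points are those whose distance from $x_t$ lies in $[r_j,\beta^kr_j]$. The number of queries per round is $O_\varepsilon(q^{1-\varepsilon}\log T)$, which is at most $q$ under the hypothesis.

Fix $u\in K$. Let $u_j$ be its nearest point in net $j$, and put $R_t=\|u-x_t\|$. Since $\tau_j\le\varepsilon^2r_j/2$,
$$\beta r_j\le R_t\le\beta^{k-1}r_j\ \Longrightarrow\ u_j\text{ is active}\ \Longrightarrow\ r_j/\beta\le R_t\le\beta^{k+1}r_j .$$
Thus at most $k+3$ indices are active on each round, and at least $k-2$ are active when $R_t\ge1/T$.

For an active index, the credit to $u_j$ is at most $\tilde\Delta_t(u)+2\tau_j$. The target $b_j$ of that audit satisfies $b_j-2\tau_j\ge(1-O(\varepsilon))\nu R_t^2/2$. Summing (11) over $j$ gives
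$$(k+3)\sum_t\tilde\Delta_t(u)\ge(k-2)(1-O(\varepsilon))\frac\nu2\sum_{t:R_t\ge1/T}R_t^2-\sum_j\frac{2r_jd}\varepsilon\log\frac3{\tau_j}.$$
The radii decay geometrically and $\nu\ge c\alpha/d$. Hence the last sum is at most $C_\varepsilon d\log(d/\alpha)$. The omitted rounds have $\sum R_t^2\le1$. Substitution in (1) proves (9).

For any $\nu'>0$, projected gradient descent with steps $1/(\nu't)$ satisfies [4]
$$\mathcal L_T(u)-\frac{\nu'}2\sum_t\|x_t-u\|^2\le\frac{1+\log T}{2\nu'}.$$
Take $\nu'=(1-\varepsilon)\alpha\kappa$. Since $\kappa d\le2\min\{d,\log q\}$, the additive term in (9) is negligible in the regime of part (b). Letting $\varepsilon\downarrow0$ proves the upper bound in (10).

### 6.5 A random walk for the comparator

Let $K$ be the centered ball of diameter $D\le1$, and put $s=1-D/2$. Draw $\xi_t$ independently and uniformly from $\{\pm s/\sqrt d\}^d$. Fix $\varepsilon\le1/4$ and positive steps with $\sum_t\eta_t^2\le\varepsilon D^2/16$. Starting from $z_0=0$, set
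$$\chi_t=\mathbf 1\{\|z_{t-1}\|\le D/4\},\qquad z_t=z_{t-1}-\eta_t\chi_t\xi_t,\qquad u=z_T .$$
The walk stays in $K$. If it ever stops, then $\|z_T\|>D/4$. Chebyshev's inequality therefore gives $\mathbb P(\chi_t=0)\le\varepsilon$. The losses are
$$f_t(x)=\langle\xi_t,x-z_t\rangle+\frac\alpha2\|x-z_t\|^2.\tag{18}$$
Their gradients have norm at most $s+\alpha D\le1$.

For a nonempty closed set $Y\subseteq K-z_t$, define
$$H_Y(x)=\max_{y\in Y}\{\langle y,x\rangle-\tfrac12\|y\|^2\}=\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,Y)^2,$$
$$f_t^Y(x)=\langle\xi_t,x-z_t\rangle+\alpha H_Y(x-z_t).$$
The function $f_t^Y$ is the maximum of the tangent planes of $f_t$ at the points of $z_t+Y$. It is therefore a loss, and it agrees with $f_t$ in value and gradient at those points.

Put $Z_t=u-z_t$. If $x_t\in z_t+Y_t$ for every $t$, the regret of these plays against $u$ on the sequence $(f_t^{Y_t})$ is
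$$X-\alpha\sum_tH_{Y_t}(Z_t),\qquad X=\sum_t\Big[\langle\xi_t,x_t-u\rangle+\frac\alpha2\|x_t-z_t\|^2\Big].\tag{19}$$

Let $\mathcal F_t$ be generated by the learner's random seed and $\xi_1,\dots,\xi_t$. Put $V_t=s^2\sum_{i>t}\eta_i^2$, so that $\mathbb E\|Z_t\|^2\le V_t$. Apply $\cosh x\le e^{x^2/2}$ to each coordinate of each future step. For $t<T$ and every $\mathcal F_t$-measurable $y$, this gives
$$\mathbb E\Big[\exp\Big(\frac d{V_t}\big(\langle y,Z_t\rangle-\tfrac12\|y\|^2\big)\Big)\,\Big|\,\mathcal F_t\Big]\le1.\tag{20}$$

Now let $z_t+Y_t$ be the set of queries on round $t$. The sequence $(f_t^{Y_t})$ is then consistent, even with value feedback. The set $Y_t$ is $\mathcal F_t$-measurable and has at most $q$ points. Bounding a maximum of exponentials by their sum and applying Jensen's inequality to (20) gives $\mathbb EH_{Y_t}(Z_t)\le V_t\log(q)/d$. Together with $H_Y(x)\le\|x\|^2/2$, this yields
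$$\mathbb EH_{Y_t}(Z_t)\le\tfrac12\bar\kappa V_t.\tag{21}$$
This holds for $t=T$ as well, since $Z_T=0$.

The play $x_t$ is independent of $\xi_t$, and the walk is a martingale. Hence $\mathbb E\langle\xi_t,x_t-u\rangle=s^2\eta_t\,\mathbb E\chi_t$, and
$$\mathbb EX\ge(1-\varepsilon)s^2\sum_t\eta_t .$$

Choose $\nu\in(0,1]$ and set
$$\eta_t=\frac1{\nu(t+t_0)},\qquad t_0=\frac{16}{\varepsilon D^2\nu^2}.$$
These steps meet the condition above, and $\nu\sum_tV_t\le\nu s^2\sum_tt\eta_t^2\le s^2\sum_t\eta_t$. Consequently, whenever $\alpha\,\mathbb EH_{Y_t}(Z_t)\le\nu V_t/2$ for all $t$,
$$\boxed{\mathbb E\,\mathcal P_T\ge\frac{s^2(1-2\varepsilon)}{2\nu}\log\Big(1+\frac T{t_0+1}\Big).}\tag{22}$$
By averaging, some fixed sequence of the form (18) attains this bound.

For Theorem 1, take $D=1$, $\varepsilon=1/4$, and $\nu=\max\{2\alpha\kappa,T^{-1/2}\}$. Equations (7) and (21) justify (22). Since $\nu^2T\ge1$ and $t_0+1\le65/\nu^2$, its right side is at least a constant times $\mathcal M(\nu)$. Finally, $\mathcal M(\nu)\ge\mathcal M(\alpha\kappa)/2$. This completes the proof of Theorem 1. ∎

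### 6.6 The leading constant

For the lower bound in (10), it suffices to treat subsequences along which $\kappa$ converges. Fix $\varepsilon'\in(0,1)$. Use $\nu=(1+\varepsilon')\alpha\kappa$ and $D=\varepsilon$. Then $\log t_0=O_\varepsilon(\log(d/\alpha))=o(\log T)$.

If $\kappa\to0$, then $\bar\kappa/\kappa\to1$. In this case (21) eventually justifies (22).

Suppose instead that $\kappa$ stays bounded away from zero. We use Shannon's bound [13]: if $G\sim N(0,VI/d)$ and $|Y|\le q$, then
$$\mathbb E\operatorname{dist}(G,Y)^2\ge q^{-2/d}\,V.\tag{23}$$
To recall why, let $\hat G$ be the nearest point of $Y$ and let $\mathsf h$ denote differential entropy. Then
$$\log q\ge I(G;\hat G)\ge\mathsf h(G)-\mathsf h(G-\hat G)\ge\frac d2\log\frac V{\mathbb E\|G-\hat G\|^2}.$$

Let $Z_t'=-\sum_{i>t}\eta_i\xi_i$ be the unstopped version of $Z_t$. It is independent of $\mathcal F_t$, has independent coordinates, and satisfies $\mathbb E\|Z_t-Z_t'\|^2\le\varepsilon V_t$.

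For $t\le T/2$ and large $T$, the next $\lceil4/\varepsilon\rceil$ steps are all at least $\eta_{t+1}/2$, because $t_0\ge16/\varepsilon$. Thus no summand carries more than a fraction $\varepsilon$ of the variance of a coordinate of $Z_t'$. Apply the Lindeberg central limit theorem to the normalized coordinates. Their second moments are fixed, so the convergence also holds in quadratic Wasserstein distance. Coupling coordinatewise gives $G\sim N(0,V_tI/d)$, independent of $\mathcal F_t$, such that
$$\mathbb E\|Z_t-G\|^2\le\omega(\varepsilon)^2V_t .$$
Here $\omega$ is a universal function with $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

By (23) and the triangle inequality in $L^2$,
$$2\,\mathbb EH_{Y_t}(Z_t)\le V_t\Big(1-\big(q^{-1/d}-\omega(\varepsilon)\big)_+^2\Big)\le(\kappa+2\omega(\varepsilon))V_t .$$
For small $\varepsilon$, this is at most $(1+\varepsilon')\kappa V_t$, as (22) requires.

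For $t>T/2$, use $2\,\mathbb EH_{Y_t}(Z_t)\le V_t\le2/(\nu^2T)$. These rounds lower (22) by at most $\alpha/\nu^2=O(1/\nu)$.

In both cases,
$$\liminf\frac{2\alpha\kappa\,\mathcal V}{\log T}\ge\frac{(1-\varepsilon/2)^2(1-2\varepsilon)}{1+\varepsilon'}.$$
Let $\varepsilon\downarrow0$ and then $\varepsilon'\downarrow0$. This completes the proof of Theorem 2. ∎

### 6.7 Unknown curvature

**Corollary 1.** Given $T$ but not $\alpha$, one deterministic learner attains the upper bound in (8), with a larger constant, for every $\alpha\le1/2$. It also has $\mathcal P_T\le C\sqrt T$ on all convex losses.

*Proof.* Let $B(\alpha)\ge1$ be the right side of (8). It is continuous and nonincreasing on $[0,1/2]$, where $\alpha=0$ corresponds to auditing nothing.

In phase $i\ge0$, set $B_i=2^iB(1/2)$. Run the learner afresh with the least parameter $\alpha_i$ satisfying $B(\alpha_i)\le B_i$. End the phase when its provable regret, which is a function of the observations, exceeds $B_i$.

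A phase with $B_i\ge B(\alpha)$ has $\alpha_i\le\alpha$ and never ends. Provable regret is subadditive over phases, and each phase contributes at most $B_i+1$. The total is at most $8B(\alpha)$. ∎

## 7. Certificates that may err

A randomized learner is *$\delta$-valid* if it reports $\widehat R\ge0$ such that
$$\mathbb P\Big(\max_{u\in K}\mathcal R_T(u)>\widehat R\Big)\le\delta$$
for every fixed sequence of convex losses. Such a learner can sample its queries from a codebook whose size grows polynomially with time.

**Theorem 3 (An additive price for dimension).** Work in the model of Section 3.

(a) Let $q=2$ and $\delta\in(0,1)$. On every $K$, there is a $\delta$-valid learner, given $\alpha$ and $\delta$, whose report on $\alpha$-strongly convex losses satisfies
$$\boxed{\mathbb E\widehat R\le\frac C\alpha(\log T+d\log\log T)+C\Big(d\log2d+\log\frac1\delta\Big).}\tag{24}$$

(b) Let $q\ge1$, $\delta\le1/50$, and $\log T\ge C\log^2(qd/\alpha)$. On the ball of diameter one, every $\delta$-valid learner satisfies
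$$\boxed{\mathbb E\widehat R\ge\frac c\alpha(\log T+d\log\log T)}\tag{25}$$
on some sequence of $\alpha$-strongly convex quadratics, even if queries return values.

Under the conditions of (b), the bounds match for $q\ge2$ if, for example, $\alpha\le1/\log2d$ and $\delta\ge1/T$. Since $d\log\log T\le d\log d+\log T$, the bound (24) is $O((\log T+d\log2d)/\alpha)$ for constant $\delta$.

### 7.1 Sampling one cell

To prove (a), modify Section 4.3. In an epoch of length $N$, put
$$\Lambda=d\log3N+\log(1/\delta),\qquad m=\lfloor\sqrt N/\Lambda\rfloor .$$
If $m\ge1$, define $\nu$ and $\rho$ from this $m$ as before. Audit the epoch if $m\ge1$ and $\rho\le1$.

On each audited round, query only one of the $m$ cells, chosen uniformly. Use the credit $\hat\gamma_t=m\gamma_t$ on that cell and zero elsewhere. On block $I_j$, use the rate $\lambda=1/(4mr_j)$. The block *passes* if
$$\sum_{t\in I_j}\hat\gamma_t(u)\ge b_jn_j(u)-16r_j\sqrt N\qquad(u\in U).\tag{26}$$

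The report is one plus a charge for each completed epoch. The charge is $13\sqrt N$ if the epoch is unaudited, $20\rho\sqrt N$ if it is audited and all its blocks pass, and $2N$ otherwise.

**Validity.** For any convex losses, $\hat\gamma_t(u)$ lies in $[0,2mr_j]$ and has conditional mean at most $\Delta_t(u)$. Since $e^x\le1+2x$ on $[0,1]$, the process
$$\exp\Big(\frac1{2mr_j}\sum_t\big(\hat\gamma_t(u)-2\Delta_t(u)\big)\Big)$$
is a supermartingale on $I_j$. Outside an event of probability $|U|e^{-8\Lambda}\le\delta N^{-7}$, we therefore have
$$\sum_{t\in I_j}\hat\gamma_t(u)\le2\sum_{t\in I_j}\Delta_t(u)+16r_j\sqrt N\qquad(u\in U).$$
These failure probabilities sum to at most $\delta$ over all blocks and epochs.

Outside the failure events, (15) and (26) give (16) for the true losses in every epoch whose blocks all pass. Then (17) applies. In any epoch, $F_N\le2N$ holds trivially. Each charge thus bounds $F_N$, and (14) proves validity.

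**Size.** On strongly convex losses, (12) holds after also averaging over the sampled cell. The final total weight of a block therefore has expectation at most $|U|$. If (26) fails, some weight exceeds $e^{4\sqrt N/m}\ge e^{4\Lambda}$. This has probability at most $N^{-3}$ per block, so failed epochs contribute $O(1)$ in expectation.

Epochs with $m=0$ have $\sqrt N\le C(d\log2d+\log(1/\delta))$. Their charges give the last term of (24).

Once $m\ge1$, we have $N\ge4$, and $\sqrt N/\Lambda$ grows by a factor of at least $1.1$ per epoch. The $i$-th such epoch thus has $\log2m\ge ci$. By Lemma 1 and (7), unless it fails, its charge is at most
$$\frac C{\alpha\sigma_m}\le\frac C\alpha\Big(1+\frac di\Big).$$
Summing over $O(\log T)$ epochs proves (24). ∎

### 7.2 Hiding from all queries at once

To prove (b), use the instance of Section 6.5 with $D=1$, $s=1/2$, and $\varepsilon=1/50$. Put
$$Q_t=100qt^2,\qquad\kappa_t=\min\Big\{1,\frac{2\log Q_t}d\Big\},\qquad\eta_t=\frac1{\alpha\kappa_t(t+t_0)},\qquad t_0=\frac{800d^2}{\alpha^2}.$$
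The steps are nonincreasing. They meet the condition on $\sum_t\eta_t^2$ because $\kappa_t\ge1/d$. Write $S=\sum_t\eta_t$, and define
$$Y_t=\Big\{y\in K-z_t:\ \langle y,Z_t\rangle-\tfrac12\|y\|^2\le\frac{V_t}d\log Q_t\Big\}.$$
These sets contain zero, so $H_{Y_t}\ge0$. Their definition and the bound $H_Y(x)\le\|x\|^2/2$ give $\mathbb EH_{Y_t}(Z_t)\le\kappa_tV_t/2$. Since $\kappa_t$ is nondecreasing,
$$\alpha\sum_t\mathbb EH_{Y_t}(Z_t)\le\frac{\alpha s^2}2\sum_tt\kappa_t\eta_t^2\le\frac{s^2S}2.\tag{27}$$

Run the learner on $(f_t)$. By (20) and Markov's inequality, each query on round $t$ leaves $z_t+Y_t$ with probability at most $1/Q_t$. The probability that any query leaves is at most $\sum_tq/Q_t\le\varepsilon$. If none leaves, the run coincides with the run on $(f_t^{Y_t})$ using the same seed.

Given the noise, $(f_t^{Y_t})$ is a fixed sequence independent of the seed, so $\delta$-validity applies to it. Hence $\widehat R$ is at least the regret in (19) on an event $E$ of probability at least $1-2\varepsilon$. Since $\widehat R\ge0$, (27) gives
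$$\mathbb E\widehat R\ge\mathbb E[X\mathbf 1_E]-s^2S/2 .$$

Expanding $z_{t-1}-u$ gives $X=s^2\sum_t\eta_t\chi_t+M+X'$, where
$$M=\sum_t\eta_t\chi_t\Big\langle\xi_t,\sum_{i<t}\xi_i\Big\rangle,\qquad X'=\sum_t\Big[\langle\xi_t,x_t-z_{t-1}\rangle+\frac\alpha2\|x_t-z_t\|^2\Big].$$
We bound the three parts on $E$.

- We have $\mathbb E[\chi_t\mathbf 1_E]\ge1-3\varepsilon$.

- The martingale sum $M$ has mean zero and $\mathbb EM^2\le s^4\sum_tt\eta_t^2\le s^4S^2$, because $t\eta_t\le S$. Cauchy–Schwarz on the complement of $E$ gives $\mathbb E[M\mathbf 1_E]\ge-\sqrt{2\varepsilon}\,s^2S$.

- With $y=x_t-z_{t-1}$, the $t$-th term of $X'$ is at least $(1+\alpha\eta_t\chi_t)\langle\xi_t,y\rangle+\alpha\|y\|^2/2$. Since $(1+\alpha\eta_t)s\le1$, the bound $\cosh x\le e^{x^2/2}$ gives $\mathbb Ee^{-\alpha X'}\le1$. Hence $\mathbb E[X'\mathbf 1_E]\ge-1/\alpha$.

Adding these estimates yields
$$\mathbb E\widehat R\ge s^2S\big(\tfrac12-3\varepsilon-\sqrt{2\varepsilon}\big)-\frac1\alpha=\frac{3S}{50}-\frac1\alpha .$$

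For $t\ge t_1:=\lceil\max\{t_0,100q\}\rceil$, we have $Q_t\le t^3$ and $t+t_0\le2t$. Therefore
$$S\ge\frac1{4\alpha}\sum_{t=t_1}^T\frac1t\Big(1+\frac d{6\log t}\Big)\ge\frac c\alpha\Big(\log\frac T{t_1}+d\log\frac{\log T}{\log t_1}\Big).$$
With a large enough constant in the hypothesis, $\log t_1\le\sqrt{\log T}$ and the term $1/\alpha$ is absorbed. Averaging over the noise gives a fixed sequence satisfying (25). ∎

## 8. Discussion and limitations

Adapting to curvature costs only a constant factor in regret, even with one gradient and linear memory [1, 2]. Proving that the adaptation has succeeded is more expensive. A proof with certainty must account for each loss separately, and its efficiency is that of a $q$-point quantizer. A statistical certificate can share a larger codebook across rounds, which removes the dimension from the coefficient of $\log T$.

Three gaps remain. First, we do not know whether the additive $d\log2d$ in (8) and (24) is necessary. It can dominate when the horizon is short or $q$ is very large. Second, the exact constant (10) requires $q$ to grow faster than every power of $\log T$. For fixed $q$, we determine the coefficient of $\log T$ only up to a universal factor. Third, the auditor stores a net and solves a quantization problem on each round. Whether it can be made efficient, or given the linear memory and scale invariance of the single leader, is left open.

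## References

[1] K. Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190, 2026.

[2] W. Yang, M. Schliserman, P. Zhao, T. Koren, and L. Zhang. Revisiting universal online convex optimization. arXiv:2612.49342.

[3] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[4] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 2007.

[5] J. Abernethy, P. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.

[6] T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.

[7] G. Wang, S. Lu, and L. Zhang. Adaptivity and optimality: A universal algorithm for online convex optimization. *UAI*, 2019.

[8] A. Nemirovski, S. Onn, and U. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research* 35, 2010.

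[9] E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.

[10] G. Lan, A. Nemirovski, and A. Shapiro. Validation analysis of mirror descent stochastic approximation method. *Mathematical Programming* 134, 2012.

[11] M. Low. On nonparametric confidence intervals. *Annals of Statistics* 25, 1997.

[12] R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. *STOC*, 2023.

[13] C. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, 1959.

[14] A. Wyner. Random packings and coverings of the unit $n$-sphere. *Bell System Technical Journal* 46, 1967.

[15] D. Sakrison. A geometric treatment of the source encoding of a Gaussian random variable. *IEEE Transactions on Information Theory* 14, 1968.

[16] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics* 17, 1966.

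[17] Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

[18] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32, 2002.

[19] H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. *COLT*, 2014.

[20] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

[21] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10, 1994.
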